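# Sparse One-Bit Federated Learning Over-the-Air Without Smoothness, and the Limits of Adaptive Layer Selection in Wide Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning over the air, devices transmit together and the channel adds their updates. Oh et al. combined this with layer-wise one-bit quantization, layer skipping, and error feedback. Their convergence bound needs a smooth loss and contains a term that does not vanish. We add restarts, a randomized query point, and a new power rule, and prove a vanishing bound for nonconvex losses that need not be smooth. We assume bounded layer gradients, known fading, and an error-free downlink. If layer $i$ has gradient bound $G_i$ and a fixed schedule sends it at least once every $M_i$ rounds, the error after $T$ rounds is of order $(\sum_iM_iG_i^2/T)^{1/2}$. Error is measured by a relaxed stationarity criterion, which is within a factor of two of the squared gradient norm on smooth losses. We also prove lower bounds for methods that compute gradients at a common point and encode layers separately, when the layers are wide relative to $T$. These bounds hold even if the layers to send are selected with full knowledge of the loss. For small errors, a signal-to-noise ratio bounded below, and two one-bit symbols per parameter, the upper and lower bounds match up to a constant. In this regime they determine the trade-off among rounds, communication cost, and accuracy, and a periodic schedule attains it.**

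***Index Terms*—Error feedback, federated learning over-the-air, layer-wise sparsification, lower bounds, nonsmooth optimization**

## I. Introduction

Federated learning (FL) trains a model through a parameter server (PS) while the data stay on the devices [2]. Its uplink traffic grows with both the model and the number of devices. Scaled signs with error feedback shorten each message [3], [4], and layer-wise aggregation sends some layers less often than others [5]. FL over the air (FLOA) lets all devices share the same channel uses [6].

Oh et al. [1] united these techniques in sparse one-bit analog aggregation (SOBAA). For an $L$-smooth loss and learning rate $\lambda=1/L$, their Theorem 1 bounds the average squared gradient norm by

$$
\frac{2\Delta}{\delta\lambda T}+\frac{G^2}{\delta}+\text{(noise term)}+\frac1T\sum_{t<T}\sum_i\frac{(1-s_i^t\delta)G_i^2}{\delta^2}\left((t-S_i)^2+\frac{(2-\delta)M_i^2}{\delta}\right).\tag{1}
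$$

Here $\Delta$ is the initial loss gap, $\delta\le1$ is the quantizer's approximation factor, and $G$ bounds the gradient. For layer $i$, $s_i^t$ is the mask, $S_i$ is the latest transmission round, and $M_i$ is the longest period allowed. Because of its second term, (1) never falls below the trivial bound $G^2$. Smoothness also excludes the ReLU networks on which SOBAA was tested.

### A. Related Work

The first group of related studies assumes smoothness. Error feedback converges with block-wise signs [4] and with infrequent communication [7]. With smooth local losses, exact gradients, and noiseless links, EF21 attains the rate $O(1/T)$ [8]. Over the air, the rate $O(T^{-1/2})$ is known for one-bit error feedback on Gaussian channels [9] and for heterogeneous mobile networks [10].

The second group assumes convexity. Error feedback for convex Lipschitz losses is analyzed in [3] and [12]. Jha et al. [11] gave upper and lower bounds for convex optimization over a Gaussian channel. Woodworth et al. [19] proved lower bounds for prescribed communication patterns.

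The third group assumes neither and is closest to this work. Zhang et al. [13] found Goldstein stationary points by sampling gradients on segments that start at a fixed point. Cutkosky et al. [14] obtained the optimal stochastic complexity by reduction to online learning, and Zhang and Cutkosky [15] introduced a relaxed stationarity criterion. Kornowski [16] proved tight lower bounds with exact gradients. These results give the algorithm the whole gradient after every query. Decentralized methods are studied in [17], and with compression in [18].

### B. Motivation, Contribution, and Organization

We know of no published result that determines the cost of skipping layers on a nonsmooth nonconvex loss, or how much the dynamic layer selection advocated in [1] can save. Table I places this work among the earlier ones.

**TABLE I: Settings and guarantees**

| Work | Loss | Uplink | Guarantee |
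|---|---|---|---|
| SOBAA [1] | Smooth | Sparse one-bit, fading | Nonvanishing bound |
| EFOBDA [9] | Smooth | One-bit, Gaussian channel | $O(T^{-1/2})$ |
| Safe-EF [12] | Convex Lipschitz | Compressed, noiseless | Vanishing bound |
| [14]–[16] | Nonconvex Lipschitz | Uncompressed, noiseless | Tight in the number of queries |
| This work | Nonconvex Lipschitz | Sparse one-bit, fading | Upper and lower bounds in rounds and cost |

Under the assumptions of Section III-A, the contributions are as follows.

- We prove a bound for a restarted SOBAA under every fixed schedule, with a peak power constraint and no smoothness (Theorem 1). The term $G^2/\delta$ disappears. The staleness term, of order $\sum_iM_i^2G_i^2/\delta^3$ in (1), becomes $\lambda L\sum_iM_iG_i^2/\delta$ and vanishes with $\lambda$.
- We prove a lower bound for each fixed schedule (Theorem 2). It applies to layer-wise methods (Definition 1) on sufficiently wide layers. The case of one layer sent in every round corresponds to the result of [16] and is not claimed as new.
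- For the same methods and widths, we bound the best accuracy achievable with given rounds and cost over all adaptive selection rules (Theorem 3). With enough rounds and a signal-to-noise ratio (SNR) bounded below, a small error $\epsilon^2$ costs $\Theta(L\Delta(\sum_iG_i\sqrt{J_i})^2/\epsilon^4)$ symbols, where $J_i$ is the size of layer $i$.

The upper bound uses the virtual iterate of [3] and the segment sampling of [13], [14]. The lower bounds use Nemirovski's ordered affine pieces [20] and random rotations [19], [21]. We index the pieces by vectors of transmission counts, so that one random loss is hard for many schedules at once. Our optimality claims concern Lipschitz losses, and smooth losses may admit faster rates.

Section II describes the method, and Section III analyzes it. Section IV optimizes the schedule, and Section V concludes. The proofs are in the Appendix.

## II. Proposed FLOA System Model

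There are $K$ devices with weights $p_k\ge0$ that sum to one. The model $\mathbf w\in\mathbb R^J$ has $I$ layers $\mathbf w_i\in\mathbb R^{J_i}$. Unmarked norms are Euclidean, and $[T]=\{1,\dots,T\}$. A *schedule* is an array of masks $s_i^t\in\{0,1\}$. Its *cost*, as in [1], is $\sum_{t,i}J_is_i^t$. The method uses a schedule fixed in advance and the constants $\delta$ and $G_i$ of Section III-A.

### A. Learning Model

Fix a parameter $L>0$ and partition $[T]$ into intervals $B_1,\dots,B_N$, called *windows*. Choose weights $y_t\ge0$ that sum to one on each window, and set $\lambda_t=y_t/L$.

Window $B_n$ has an *anchor* $\mathbf x_n$, where $\mathbf x_1=\mathbf w^1$. At the start of the window, the model is reset to $\mathbf x_n$ and all memories are cleared. In round $t\in B_n$, device $k$ computes a gradient $\mathbf g_k^t$ at the common point

$$
\mathbf q^t=\mathbf x_n+\xi_t(\mathbf w^t-\mathbf x_n),\tag{2}
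$$

where $\xi_t$ is a fresh uniform variable on $[0,1]$. The next anchor is selected by an independent draw. It is $\mathbf w^t$, for $t\in B_n$, with probability

$$
\pi_t=\frac{y_t}{3}\Big(1+4\sum_{t'\in B_n,\ t'>t}y_{t'}\Big),\tag{3}
$$

and it is $\mathbf x_n$ otherwise. This is well defined because $\sum_{t\in B_n}\pi_t=1-\frac23\sum_{t\in B_n}y_t^2$.

### B. Compression Model

Let $\Phi_i$ be a fixed $J_i'\times J_i$ matrix with orthonormal columns. The choice $\Phi_i=\mathbf I$ gives the signs used in [1]. Given its channel coefficient $h_k^t$, device $k$ sends layer $i$ when

$$
\alpha_{k,i}^t=s_i^t\,\mathbb 1\{|h_k^t|\ge1/2\}
$$

equals one. This truncation follows [6].

Each device keeps an error memory $\mathbf c_k^t$ and scalars $\gamma_{k,i}^t$, all zero at the start of a window. With $\beta=\sqrt{1-\delta}$ and the convention $0^0=1$, it computes

$$
\mathbf u_k^t=\lambda_t\mathbf g_k^t+\mathbf c_k^t,\qquad U_{k,i}^t=\lambda_tG_i+\gamma_{k,i}^t,\qquad \gamma_{k,i}^{t+1}=\beta^{\alpha_{k,i}^t}U_{k,i}^t.\tag{4}
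$$

The sign vector, with $\operatorname{sign}(0)=1$, and the capped magnitude are

$$
\dot{\mathbf u}_{k,i}^t=\operatorname{sign}(\Phi_i\mathbf u_{k,i}^t),\qquad v_{k,i}^t=\min\left\{\frac{\|\Phi_i\mathbf u_{k,i}^t\|_1}{J_i'},\ \sqrt{\frac{\delta}{J_i'}}\,U_{k,i}^t\right\}.\tag{5}
$$

The compressed update and the new memory are

$$
\ddot{\mathbf u}_{k,i}^t=\alpha_{k,i}^tv_{k,i}^t\Phi_i^\top\dot{\mathbf u}_{k,i}^t,\qquad\mathbf c_k^{t+1}=\mathbf u_k^t-\ddot{\mathbf u}_k^t.\tag{6}
$$

### C. Aggregation Model

The fading is independent across rounds, is known to the PS and to the device concerned, and satisfies $\Pr(|h_k^t|\ge1/2)\ge1/2$. This covers the $\mathcal N(0,1)$ coefficients of [1] and unit-power Rayleigh magnitudes. Each channel use adds fresh $\mathcal N(0,\sigma^2)$ noise, each symbol has power limit $P$, and the downlink is error-free.

The scalars $U_{k,i}^t$ do not depend on the data. The PS can therefore compute and broadcast

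$$
b_i^t=\frac{\sqrt{PJ_i'}}{2\sqrt\delta\,\max_k\alpha_{k,i}^tp_kU_{k,i}^t}.\tag{7}
$$

If the maximum is zero, the layer is skipped and contributes no noise. Otherwise, each device with $\alpha_{k,i}^t=1$ transmits $(b_i^tp_kv_{k,i}^t/h_k^t)\dot{\mathbf u}_{k,i}^t$. The PS multiplies the received vector by $\Phi_i^\top/b_i^t$ and sets

$$
\mathbf w^{t+1}=\mathbf w^t-\sum_kp_k\ddot{\mathbf u}_k^t-\mathbf a^t,\qquad\mathbf a_i^t=\frac{\Phi_i^\top\mathbf z_i^t}{b_i^t},\tag{8}
$$

where $\mathbf z_i^t$ is the channel noise.

## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** *(Quantizer):* For some $\delta\in(0,1]$, every vector $\mathbf u$ quantized in layer $i$ satisfies $\|\Phi_i\mathbf u\|_1^2\ge\delta J_i'\|\mathbf u\|^2$.

**Assumption 2.** *(Initial Gap):* The global loss satisfies $\mathcal F(\mathbf w^1)-\inf\mathcal F\le\Delta$, where $\Delta>0$.

**Assumption 3.** *(Integration Along Segments):* There is a Borel field $\nabla\mathcal F$ such that, for all $\mathbf x$ and $\mathbf d$,

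$$
\mathcal F(\mathbf x+\mathbf d)-\mathcal F(\mathbf x)=\int_0^1\langle\nabla\mathcal F(\mathbf x+\xi\mathbf d),\mathbf d\rangle\,d\xi.
$$

**Assumption 4.** *(Layer Gradients):* At every query point, $\|\mathbf g_{k,i}^t\|\le G_i$, where $G_i>0$. Given the past and $\xi_t$, the average $\mathbf g^t=\sum_kp_k\mathbf g_k^t$ has mean $\nabla\mathcal F(\mathbf q^t)$.

Only the average must be unbiased, so the local datasets may be heterogeneous. We write

$$
G^2=\sum_iG_i^2,\qquad\nu=\frac{4\sigma^2}{P}\sum_kp_k^2,\qquad\Lambda=\min\left\{L\Delta,\frac{G^4}{L\Delta}\right\}\le G^2.
$$

For equal weights, $\nu=4\sigma^2/(KP)$.

**Remark 1.** With $\Phi_i=\mathbf I$, Assumption 1 is the compression assumption of [1]. It can be removed by using two symbols per parameter. Kashin's theorem [22] gives a universal $\delta_0>0$ and, for every $n$, a $2n\times n$ matrix $\Phi$ with orthonormal columns such that $\|\Phi\mathbf u\|_1^2\ge2n\delta_0\|\mathbf u\|^2$ for all $\mathbf u$. Such frames were applied to quantization in [23].

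**Remark 2.** Assumption 3 is the regularity condition of [14], and it follows from smoothness. It also holds when $\mathcal F$ is a continuous selection of finitely many $C^1$ functions and $\nabla\mathcal F$ is the gradient of a measurably selected one, as in a ReLU network with a smooth output loss. Indeed, $\mathcal F$ is then Lipschitz on each segment, and two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree.

We measure stationarity by a squared variant of the criterion of [15]:

$$
\mathcal S_L(\mathbf w)=\inf_{\mathbf q}\left\{\|\mathbb E\nabla\mathcal F(\mathbf q)\|^2+L^2\,\mathbb E\|\mathbf q-\mathbf w\|^2\right\},\tag{9}
$$

where $\mathbf q$ ranges over finitely supported random vectors. If $\mathcal F$ is $L$-smooth, then

$$
\tfrac12\|\nabla\mathcal F(\mathbf w)\|^2\le\mathcal S_L(\mathbf w)\le\|\nabla\mathcal F(\mathbf w)\|^2.\tag{10}
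$$

The left inequality follows from $\|\nabla\mathcal F(\mathbf w)-\mathbb E\nabla\mathcal F(\mathbf q)\|^2\le L^2\mathbb E\|\mathbf q-\mathbf w\|^2$, and the right one from the choice $\mathbf q=\mathbf w$. Thus (9) extends the criterion of [1]. For a nonsmooth loss, $L$ is a resolution chosen by the user.

### B. Main Results

For an interval $B$ and $t\in B$, the *count vector* $\mathbf j(t)$ has entries $j_i(t)=\sum_{t'\in B,\,t'<t}s_i^{t'}$. For a probability vector $y$ on $B$, define

$$
R(B,y)=\sum_iG_i^2\sum_{j\ge0}\Big(\sum_{t\in B:\,j_i(t)=j}y_t\Big)^2,\qquad R(B)=\min_yR(B,y).\tag{11}
$$

Each inner sum is the weight that accumulates between two transmissions of a layer. Note that $R(B,y)\ge G^2\sum_ty_t^2\ge G^2/|B|$.

The three lemmas below concern one window $B$, relabeled as $[W]$, with anchor $\mathbf x$. The index $W+1$ refers to the state before the restart. Put

$$
\mathbf c^t=\sum_kp_k\mathbf c_k^t,\qquad Q=\frac{8R(B,y)}{\delta L^2}.
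$$

We first bound the compression error and the aggregation error by the same quantity.

**Lemma 1.** Under Assumptions 1 and 4, there is a random variable $X$ with $\mathbb EX\le Q$ such that

$$
\max_{t\le W+1}\|\mathbf c^t\|^2\le X,\qquad\sum_{t=1}^W\left(\lambda_t^2\|\mathbf g^t\|^2+2\lambda_t|\langle\mathbf g^t,\mathbf c^t\rangle|\right)\le X.
$$

*Proof:* See Appendix A. ∎

**Lemma 2.** Every transmitted symbol has power at most $P$, and $\sum_{t=1}^W\mathbb E\|\mathbf a^t\|^2\le\nu Q$.

*Proof:* See Appendix A. ∎

The next lemma replaces the descent inequality for smooth losses.

**Lemma 3.** Let Assumptions 1–4 hold. Let $\tau\in[W+1]$ be random, with each event $\{t<\tau\}$ determined before $\xi_t$ is drawn. Then both $L^2\mathbb E\|\mathbf w^\tau-\mathbf x\|^2$ and $\mathbb E\|\sum_{t<\tau}y_t\nabla\mathcal F(\mathbf q^t)\|^2$ are at most

$$
4L\,\mathbb E\sum_{t<\tau}y_t\big(\mathcal F(\mathbf x)-\mathcal F(\mathbf w^t)\big)+\frac{32(1+\nu)}{\delta}R(B,y).
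$$

*Proof:* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1–4, for every $L>0$, fixed schedule, partition, and choice of weights,

$$
\frac1N\sum_{t=1}^Ty_t\,\mathbb E\,\mathcal S_L(\mathbf w^t)\le\frac{12L\Delta}{N}+\frac{160(1+\nu)}{\delta N}\sum_{n=1}^NR(B_n,y).\tag{12}
$$

In particular, suppose that all windows have length $W$, the weights are uniform, and layer $i$ is scheduled at least once in any $M_i$ consecutive rounds. With $\lambda=1/(LW)$ and $V=\sum_iM_iG_i^2$,

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_L(\mathbf w^t)\le\frac{12\Delta}{\lambda T}+\frac{160(1+\nu)\lambda LV}{\delta}.\tag{13}
$$

*Proof:* See Appendix C. ∎

For large $T$, take $W$ of order $\sqrt{(1+\nu)VT/(\delta L\Delta)}$ and discard an incomplete last window. Then (13) is $O(\sqrt{(1+\nu)L\Delta V/(\delta T)})$. On an $L$-smooth loss, (10) gives the same rate for the average squared gradient norm bounded in (1).

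The analysis also covers Goldstein's criterion. A point is *$(r,\epsilon)$-stationary* if some convex combination of gradients taken within distance $r$ has norm at most $\epsilon$.

**Corollary 1.** Let Assumptions 1–4 hold and set $L=\epsilon/r$. Replace (3) by the following rule: draw $t\in B_n$ with probability $y_t$, and move the anchor to $\mathbf w^t$ only if all iterates of the window up to round $t$ lie within distance $r$ of $\mathbf x_n$. Then an anchor chosen uniformly from $\mathbf x_1,\dots,\mathbf x_N$ fails to be $(r,\epsilon)$-stationary with probability at most

$$
\frac{8\Delta}{r\epsilon N}+\frac{64(1+\nu)}{\delta\epsilon^2N}\sum_nR(B_n,y).
$$

*Proof:* See Appendix C. ∎

We next specify the methods to which the lower bounds apply.

**Definition 1.** In a *layer-wise method*, all devices compute gradients at one common point per round. Each query, and the output $\mathbf w^{\rm out}$ after round $T$, is a measurable function of:

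1. a random seed that is independent of the loss;
2. the past masks;
3. for each $i$, all layer-$i$ gradients computed up to the latest transmission of layer $i$.

The masks may be chosen by any rule, including one that knows the loss.

The seed may contain the fading and the noise. The class thus includes SOBAA, our method, and methods that send entire layer histories without error. It excludes coding across layers and additional local queries.

For a fixed schedule, let

$$
\Psi=\min_{N,\ B_1,\dots,B_N}\frac1N\Big(L\Delta+\sum_nR(B_n)\Big),\tag{14}
$$

where the minimum is over partitions of $[T]$ into intervals. If our method uses the minimizing windows and weights and outputs $\mathbf w^t$ with probability $y_t/N$, Theorem 1 gives

$$
\mathbb E\,\mathcal S_L(\mathbf w^{\rm out})\le\frac{160(1+\nu)}{\delta}\Psi.\tag{15}
$$

**Theorem 2.** There is $J_0$, depending only on $T$, $L\Delta$, and $G_1,\dots,G_I$, such that the following holds when all $J_i\ge J_0$. For every fixed schedule and every layer-wise method that uses it, some loss satisfying Assumptions 2–4 gives

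$$
\Pr\left(\mathcal S_L(\mathbf w^{\rm out})\ge\frac{\min\{\Psi,\Lambda\}}{8640}\right)\ge0.9.\tag{16}
$$

This holds even if all devices have the same loss and exact gradients.

*Proof:* See Appendices D and E. ∎

With the frames of Remark 1, the ratio between (15) and (16) is a universal multiple of $1+\nu$ whenever $\Psi\le\Lambda$. The lower bound also applies to Goldstein's criterion, since an $(r,\epsilon)$-stationary point has $\mathcal S_{\epsilon/r}\le2\epsilon^2$.

**Remark 3.** Suppose layer $i$ is sent exactly every $M_i$ rounds, and let $M=\max_iM_i$. Its count takes at most $|B|/M_i+2$ values on $B$, so $R(B)\ge V/(|B|+2M)$. By convexity,

$$
\Psi\ge\min_N\left\{\frac{L\Delta}{N}+\frac{V}{T/N+2M}\right\}\ge2\sqrt{\frac{L\Delta V}{T}}-\frac{2ML\Delta}{T}.
$$

Hence no dimension-free bound for layer-wise methods can improve the order of the dependence on $V$ and $T$ obtained from (13).

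## IV. Joint Minimization of Errors and Costs

### A. Formulation of the Scheduling Problem

Theorem 2 leaves open whether a PS can do better by selecting layers as training proceeds. We therefore fix only the number of rounds $T$ and a cost budget $C\ge0$. The answer is governed by the program

$$
\begin{aligned}
\textbf{P1:}\quad\Psi^*=\min_{N\in[T],\ \mathbf n\in\mathbb R^I}\quad&\frac{L\Delta}{N}+\sum_i\frac{NG_i^2}{N+n_i}\\
\text{s.t.}\quad&0\le n_i\le T,\qquad\sum_iJ_in_i\le C.
\end{aligned}\tag{17}
$$

Here $n_i$ represents the total number of transmissions of layer $i$.

**Theorem 3.**

*1)* Under Assumptions 1–4, the method of Section II, with a fixed schedule that is periodic within each window, uses at most $T$ rounds and cost $C$ and achieves

$$
\mathbb E\,\mathcal S_L(\mathbf w^{\rm out})\le\frac{800(1+\nu)}{\delta}\Psi^*.
$$

*2)* There is $J_0$, depending only on $T$, $L\Delta$, and $G_1,\dots,G_I$, such that the following holds when all $J_i\ge J_0$. For every $T$-round layer-wise method whose cost never exceeds $C$, however its masks are chosen, some loss satisfying Assumptions 2–4 gives

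$$
\Pr\left(\mathcal S_L(\mathbf w^{\rm out})\ge\frac{\min\{\Psi^*,\Lambda\}}{8640}\right)\ge0.9.
$$

*Proof:* See Appendices D and F. ∎

With the frames of Remark 1, part 1 uses at most $2C$ channel uses and $\delta$ is universal. For wide layers, bounded $\nu$, and $\Psi^*\le\Lambda$, dynamic layer selection therefore improves the worst-case error by at most a constant factor.

### B. Derivation of the Solution

For fixed $N$, **P1** is convex. Its optimality conditions give the water-filling rule

$$
n_i=\min\left\{T,\ \max\left\{0,\ \frac{cG_i}{\sqrt{J_i}}-N\right\}\right\},\tag{18}
$$

where $c$ is raised until the budget is spent or every $n_i$ equals $T$. A search over $N$ completes the solution. When the limit on rounds is inactive, the required cost has a closed form in terms of $\Gamma=\sum_iG_i\sqrt{J_i}$.

**Corollary 2.** Let $0<\epsilon^2\le\min\{L\Delta,\Gamma^2/(2J)\}$. If $\Psi^*\le\epsilon^2$, then $C\ge L\Delta\Gamma^2/(2\epsilon^4)$. Conversely, $\Psi^*\le\epsilon^2$ if $C\ge6L\Delta\Gamma^2/\epsilon^4$ and $T$ is large enough.

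*Proof:* Suppose $\Psi^*\le\epsilon^2$. A minimizer has $N\ge L\Delta/\epsilon^2$, and the Cauchy–Schwarz inequality gives

$$
\Gamma^2\le\sum_i\frac{G_i^2}{N+n_i}\sum_iJ_i(N+n_i)\le\frac{\epsilon^2}{N}(NJ+C).
$$

Thus $C\ge N(\Gamma^2/\epsilon^2-J)$, which proves the first claim. For the second, take $N=\lceil2L\Delta/\epsilon^2\rceil$, $n_i=2N\Gamma G_i/(\epsilon^2\sqrt{J_i})$, and $T\ge\max\{N,n_1,\dots,n_I\}$. ∎

The required $T$ depends on the layer sizes only through their ratios, so it is compatible with the condition $J_i\ge J_0$. For wide layers, bounded $\nu$, and small $\epsilon$, the least cost of reaching error $\epsilon^2$ is therefore $\Theta(L\Delta\Gamma^2/\epsilon^4)$ among layer-wise methods.

By Remark 3, sending every layer in every round costs order $L\Delta JG^2/\epsilon^4$. The saving $JG^2/\Gamma^2$ is unbounded even for two layers: it equals $(1+a)^2/(4a)$ when $J_2=aJ_1$ and $G_1^2=aG_2^2$. The periods in Corollary 2 scale as $\sqrt{J_i}/G_i$. Oh et al. obtained the same scaling from their power constraint as a cap on $M_i$ [1, Eq. (38)].

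## V. Conclusion

A restarted SOBAA converges without smoothness and without an error floor, given bounded layer gradients and known fading. For wide layers, small errors, and SNR bounded below, it is order-optimal among layer-wise methods when it uses two symbols per parameter. This holds for each fixed schedule and against all adaptive schedules with the same budget. We have not shown that the dependence on $\nu$ or $\delta$ is optimal. Our lower bounds do not cover narrow layers, coding across layers, or local updates.

## Appendix

### A. Proof of Lemmas 1 and 2

We first show by induction that $\|\mathbf c_{k,i}^t\|\le\gamma_{k,i}^t$, omitting the indices $k$ and $i$. The hypothesis gives $\|\mathbf u^t\|\le U^t$, which settles the case $\alpha^t=0$. If $\alpha^t=1$, then (5) and Assumption 1 give $J'v^t\le\|\Phi\mathbf u^t\|_1$ and $J'(v^t)^2\ge\delta\|\mathbf u^t\|^2$. Since $\mathbf c^{t+1}=\Phi^\top(\Phi\mathbf u^t-v^t\dot{\mathbf u}^t)$,

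$$
\|\mathbf c^{t+1}\|^2\le\|\mathbf u^t\|^2-2v^t\|\Phi\mathbf u^t\|_1+J'(v^t)^2\le(1-\delta)\|\mathbf u^t\|^2\le(\gamma^{t+1})^2.
$$

Define

$$
X_k=\sum_{t=1}^W\sum_i\left(\lambda_t^2G_i^2+2\lambda_tG_i\gamma_{k,i}^t\right),\qquad X=\sum_kp_kX_k.
$$

The second inequality of Lemma 1 follows from the Cauchy–Schwarz inequality in each layer.

Each summand of $X_k$ equals $(U^t)^2-(\gamma^t)^2$, and $(\gamma^{t+1})^2=(1-\alpha^t\delta)(U^t)^2$. Telescoping gives, for $t\le W+1$,

$$
\sum_i(\gamma_{k,i}^t)^2+\delta\sum_{t'<t}\sum_i\alpha_{k,i}^{t'}(U_{k,i}^{t'})^2\le X_k.\tag{19}
$$

By convexity, $\|\mathbf c^t\|^2\le X$.

To bound the mean, unroll (4):

$$
\gamma_{k,i}^t=G_i\sum_{t'<t}\lambda_{t'}\,\beta^{\alpha_{k,i}^{t'}+\dots+\alpha_{k,i}^{t-1}}.
$$

Let $\bar\beta=(1+\beta)/2$, so that $1-\bar\beta\ge\delta/4$. The fading is independent across rounds, so the power of $\beta$ above has mean at most $\bar\beta^{\,j_i(t)-j_i(t')}$. Write $Y_{i,j}$ for the inner sum in (11). Using $2Y_{i,j}Y_{i,j'}\le Y_{i,j}^2+Y_{i,j'}^2$, we obtain

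$$
\mathbb EX_k\le\frac1{L^2}\sum_iG_i^2\sum_{j,j'}Y_{i,j}Y_{i,j'}\bar\beta^{|j-j'|}\le\frac{1+\bar\beta}{1-\bar\beta}\cdot\frac{R(B,y)}{L^2}\le Q.
$$

This proves Lemma 1.

By (5) and (7), a transmitted symbol has power at most $4(b_i^t)^2p_k^2\delta(U_{k,i}^t)^2/J_i'\le P$. Given the fading, the noise in a transmitted layer has second moment

$$
\frac{J_i\sigma^2}{(b_i^t)^2}\le\frac{4\sigma^2}{P}\sum_kp_k^2\,\delta\,\alpha_{k,i}^t(U_{k,i}^t)^2.
$$

Summing over $t$ and $i$ and applying (19) and $\mathbb EX_k\le Q$ proves Lemma 2. ∎

### B. Proof of Lemma 3

Let $\mathbf d^t=\mathbf w^t-\mathbf x$ and $\hat{\mathbf d}^t=\mathbf d^t-\mathbf c^t$. By (4), (6), and (8), we have $\hat{\mathbf d}^1=\mathbf 0$ and $\hat{\mathbf d}^{t+1}=\hat{\mathbf d}^t-\lambda_t\mathbf g^t-\mathbf a^t$. Hence

$$
\begin{aligned}
\|\hat{\mathbf d}^{t+1}\|^2-\|\hat{\mathbf d}^t\|^2={}&-2\lambda_t\langle\mathbf g^t,\mathbf d^t\rangle+2\lambda_t\langle\mathbf g^t,\mathbf c^t\rangle+\lambda_t^2\|\mathbf g^t\|^2\\
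&+\|\mathbf a^t\|^2-2\langle\hat{\mathbf d}^t-\lambda_t\mathbf g^t,\mathbf a^t\rangle.
\end{aligned}
$$

Condition on the history before $\xi_t$ is drawn. The last term has mean zero. By (2) and Assumptions 3 and 4, $\langle\mathbf g^t,\mathbf d^t\rangle$ has mean $\mathcal F(\mathbf w^t)-\mathcal F(\mathbf x)$. Multiply by $\mathbb 1\{t<\tau\}$, sum over $t$, and apply Lemmas 1 and 2:

$$
\mathbb E\|\hat{\mathbf d}^\tau\|^2\le\frac2L\,\mathbb E\sum_{t<\tau}y_t\big(\mathcal F(\mathbf x)-\mathcal F(\mathbf w^t)\big)+(1+\nu)Q.\tag{20}
$$

The vectors $\mathbf m^t=\mathbf a^t+\lambda_t(\mathbf g^t-\nabla\mathcal F(\mathbf q^t))$ are martingale differences, and their two parts are uncorrelated. Thus

$$
\mathbb E\Big\|\sum_{t<\tau}\mathbf m^t\Big\|^2\le\nu Q+\frac{G^2}{L^2}\sum_ty_t^2\le(1+\nu)Q.
$$

Finally,

$$
\mathbf d^\tau=\hat{\mathbf d}^\tau+\mathbf c^\tau,\qquad\sum_{t<\tau}\lambda_t\nabla\mathcal F(\mathbf q^t)=-\hat{\mathbf d}^\tau-\sum_{t<\tau}\mathbf m^t.
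$$

Both vectors have second moment at most $2\mathbb E\|\hat{\mathbf d}^\tau\|^2+2(1+\nu)Q$. Multiplying by $L^2$ and inserting (20) proves the lemma. ∎

### C. Proof of Theorem 1 and Corollary 1

Fix a window. In (9), use the random vector that equals $\mathbf q^{t'}$ with probability $y_{t'}$. Since $\|\mathbf q^{t'}-\mathbf w^t\|^2\le2\|\mathbf d^{t'}\|^2+2\|\mathbf d^t\|^2$,

$$
\sum_ty_t\mathcal S_L(\mathbf w^t)\le\Big\|\sum_ty_t\nabla\mathcal F(\mathbf q^t)\Big\|^2+4L^2\sum_ty_t\|\mathbf d^t\|^2.
$$

Apply Lemma 3 with $\tau=W+1$ to the first term and with $\tau=t$ to each remaining term. By (3), the total coefficient of $\mathbb E[\mathcal F(\mathbf x_n)-\mathcal F(\mathbf w^t)]$ is $12L\pi_t$. Therefore

$$
\sum_{t\in B_n}y_t\,\mathbb E\,\mathcal S_L(\mathbf w^t)\le12L\,\mathbb E[\mathcal F(\mathbf x_n)-\mathcal F(\mathbf x_{n+1})]+\frac{160(1+\nu)}{\delta}R(B_n,y).
$$

Summing over $n$ and using Assumption 2 gives (12). In the setting of (13), at most $M_i$ rounds of a window share a value of $j_i$. Hence $R(B_n,y)\le V/W$, and $N=T/W$ gives (13).

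For Corollary 1, let $\tau$ be the first $t\le W$ with $\|\mathbf d^t\|>r$, or $W+1$ if there is none. Suppose $\mathbf x_n$ is not $(r,\epsilon)$-stationary. If $\tau\le W$, then $L^2\|\mathbf d^\tau\|^2>\epsilon^2$. Otherwise all queries lie within distance $r$ of $\mathbf x_n$, so $\|\sum_{t<\tau}y_t\nabla\mathcal F(\mathbf q^t)\|^2>\epsilon^2$. Lemma 3 and the modified anchor rule give

$$
\epsilon^2\Pr(\mathbf x_n\text{ is not stationary})\le8L\,\mathbb E[\mathcal F(\mathbf x_n)-\mathcal F(\mathbf x_{n+1})]+\frac{64(1+\nu)}{\delta}R(B_n,y).
$$

Averaging over $n$ finishes the proof. ∎

### D. A Hard Loss for a Family of Schedules

Call a nonempty set $\mathcal D\subseteq\{0,\dots,T-1\}^I$ a *count set* if it is closed under coordinatewise minima. Define

$$
R(\mathcal D)=\min_\mu\sum_iG_i^2\sum_j\mu(j_i=j)^2,
$$

where $\mu$ ranges over distributions on $\mathcal D$. A schedule *fits* $\mathcal D_1,\dots,\mathcal D_N$ if $[T]$ can be cut into at most $N$ consecutive intervals such that the count vectors of the $m$th interval lie in $\mathcal D_m$.

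**Lemma 4.** Let $0<\epsilon^2\le\Lambda/12$ and $N\le3L\Delta/\epsilon^2$. Let $\mathcal D_1,\dots,\mathcal D_N$ be count sets with $R(\mathcal D_m)\ge\epsilon^2$. Suppose every $J_i$ is at least a sufficiently large fixed polynomial in $T$, $I$, $G/\epsilon$, and $G/\min_iG_i$. Then, for every layer-wise method whose schedule always fits these sets, some loss satisfying Assumptions 2–4 gives

$$
\Pr\big(\mathcal S_L(\mathbf w^{\rm out})\ge\epsilon^2/720\big)\ge0.9.
$$

*Proof:* We may assume $N\le T$, since no schedule uses more intervals, and $\mathbf w^1=\mathbf 0$.

*Step 1: Construction.* Let $Z=\lceil\sqrt N\rceil$. Then

$$
Z\epsilon^2\le2\sqrt N\epsilon^2\le\sqrt{12L\Delta\epsilon^2}\le G^2.\tag{21}
$$

Split $[N]$ into at most $Z$ consecutive *groups* of size at most $Z$. A *node* is a group or a *leaf* $\{m\}$. Groups and leaves count as distinct nodes, so there are at most $2N$ nodes.

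For $m\in[N+1]$, let $\mathcal P_m$ be the set of nodes whose elements are all smaller than $m$. Let $\mathcal L_m$ consist of the groups in $\mathcal P_m$ and of those leaves in $\mathcal P_m$ whose group is not in $\mathcal P_m$. Then $|\mathcal L_m|\le2Z$, and both $\mathcal P_m$ and $\mathcal P_m\setminus\mathcal L_m$ increase with $m$.

Independently in each layer $i$, draw a uniformly random orthonormal family. It consists of vectors $\mathbf e_{m,i,j}$, for $m\in[N]$ and $0\le j<T$, and one vector $\mathbf f_{A,i}$ for each node $A$. This makes at most $3T^2$ vectors per layer. For a small $\eta\in(0,1]$, put $\kappa=7\eta GN$ and

$$
\mathbf v_{m,\mathbf j}=\sum_iG_i\mathbf e_{m,i,j_i},\qquad\mathbf f_A=\sum_i\frac{G_i}{G}\mathbf f_{A,i},
$$

$$
\omega(\mathbf w)=\sqrt{1+\|\mathbf w\|^2},\qquad\zeta_A(\mathbf w)=\langle\mathbf f_A,\mathbf w\rangle-\eta\,\omega(\mathbf w).
$$

Set $\mathcal D_{N+1}=\{\mathbf 0\}$ and $\mathbf v_{N+1,\mathbf 0}=\mathbf 0$. For $m\in[N+1]$ and $\mathbf j\in\mathcal D_m$, define the *piece*

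$$
\begin{aligned}
\ell_{m,\mathbf j}(\mathbf w)={}&\langle\mathbf v_{m,\mathbf j},\mathbf w\rangle+G\sum_{A\ni m}\max\{\zeta_A,0\}+\epsilon\sum_{A\in\mathcal L_m}\min\{\zeta_A,3\}\\
&+3\epsilon|\mathcal P_m\setminus\mathcal L_m|-\kappa\big((N+1-m)IT-\|\mathbf j\|_1\big)\omega(\mathbf w).
\end{aligned}\tag{22}
$$

Let $H$ be the minimum of all pieces, and set

$$
\mathcal F(\mathbf w)=-\frac\rho3H(\mathbf w/\rho),\qquad\rho=\frac{\epsilon}{7L}.
$$

At each point, select the first minimizing piece $(m,\mathbf j)$ in a fixed order. Let $\mathcal T$ consist of the nodes $A\ni m$ with $\zeta_A>0$ and the nodes $A\in\mathcal L_m$ with $\zeta_A<3$. The triple $(m,\mathbf j,\mathcal T)$ names a smooth *branch* that equals $H$ at that point. We define $\nabla H$ as the gradient of this branch:

$$
\nabla H=\mathbf v_{m,\mathbf j}+G\sum_{A\in\mathcal T,\,A\ni m}\mathbf f_A+\epsilon\sum_{A\in\mathcal T\cap\mathcal L_m}\mathbf f_A-\chi\nabla\omega.\tag{23}
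$$

The number $\chi$ depends only on the branch, and

$$
0\le\chi\le\bar\chi:=\eta(2G+2Z\epsilon)+\kappa NIT\le11\eta GIT^3.
$$

Choose $\eta$ so that $11\eta GIT^3=\min\{\epsilon/12,\ \frac12\min_iG_i\}$.

*Step 2: The assumptions hold.* Every device returns $\nabla\mathcal F(\mathbf q)=-\frac13\nabla H(\mathbf q/\rho)$. Assumption 3 follows from Remark 2.

By orthogonality and (21), the first three terms of (23) have squared norm at most $G_i^2(3+2Z\epsilon^2/G^2)\le5G_i^2$ in layer $i$. The last term has norm at most $G_i/2$. Since $\sqrt5+\frac12<3$, Assumption 4 holds.

Moreover, $H\le\ell_{N+1,\mathbf 0}\le6N\epsilon$ and $H(\mathbf 0)\ge-\bar\chi\ge-\epsilon$. Hence $\mathcal F(\mathbf 0)-\inf\mathcal F\le7N\epsilon\rho/3\le\Delta$, which is Assumption 2.

*Step 3: If $\zeta_A(\mathbf w)<2$ for some group $A$, then $\mathcal S_L(\rho\mathbf w)\ge\epsilon^2/720$.* Let $A_1$ be the first such group. Let $A_2=\{m^*\}$ be its first leaf with $\zeta_{A_2}(\mathbf w)<2$, or its last leaf if there is none. Every $A\in\mathcal L_{m^*}$ then has $\zeta_A(\mathbf w)\ge2$.

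Let $\bar{\mathbf v}$ be the point of least norm in the convex hull of $\{\mathbf v_{m^*,\mathbf j}:\mathbf j\in\mathcal D_{m^*}\}$. Then $\|\bar{\mathbf v}\|^2=R(\mathcal D_{m^*})\ge\epsilon^2$, and $\langle\mathbf v_{m^*,\mathbf j},\bar{\mathbf v}\rangle\ge\|\bar{\mathbf v}\|^2$ for each $\mathbf j\in\mathcal D_{m^*}$. Define

$$
\boldsymbol\varphi=\frac{\bar{\mathbf v}}{\|\bar{\mathbf v}\|}+\mathbf f_{A_1}+\mathbf f_{A_2}+\frac\epsilon G\sum_{A\in\mathcal L_{m^*}}\mathbf f_A.
$$

By (21), $\|\boldsymbol\varphi\|^2\le5$. At every point, each summand in the first three terms of (23) has nonnegative inner product with $\boldsymbol\varphi$. The last term contributes at least $-\sqrt5\epsilon/12>-\epsilon/4$.

Now let $\|\mathbf w'-\mathbf w\|<1/2$, so that each $\zeta_A$ changes by less than one. If piece $(m,\mathbf j)$ is selected at $\mathbf w'$, one summand contributes at least $\epsilon$:

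- If $m<m^*$, then $m$ lies in some $A\in\mathcal L_{m^*}$, and $\zeta_A(\mathbf w')>1$. The summand is $G\mathbf f_A$.
- If $m=m^*$, the summand is $\mathbf v_{m^*,\mathbf j}$.
- If $m>m^*$ and $m\in A_1$, then $A_2$ is not the last leaf of $A_1$. Hence $\zeta_{A_2}(\mathbf w')<3$, and $A_2\in\mathcal L_m$. The summand is $\epsilon\mathbf f_{A_2}$.
- If $m$ lies beyond $A_1$, then $\zeta_{A_1}(\mathbf w')<3$ and $A_1\in\mathcal L_m$. The summand is $\epsilon\mathbf f_{A_1}$.

Consider a random vector $\mathbf q$ in (9). If $\|\mathbf q-\rho\mathbf w\|<\rho/2$ with probability at least $1/2$, then $-\langle\mathbb E\nabla\mathcal F(\mathbf q),\boldsymbol\varphi\rangle\ge\frac13(\frac\epsilon2-\frac\epsilon4)$. This gives $\|\mathbb E\nabla\mathcal F(\mathbf q)\|^2\ge\epsilon^2/720$. Otherwise, $L^2\mathbb E\|\mathbf q-\rho\mathbf w\|^2\ge L^2\rho^2/8=\epsilon^2/392$. The claim follows.

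*Step 4: A query reveals at most one new vector per layer.* Consider a *state* $(m,\mathbf j)$ with $m\le N$ and $\mathbf j\in\mathcal D_m$. Its *exposed* vectors are

- the $\mathbf e_{m',i,j'}$ with $m'<m$, or with $m'=m$ and $j'<j_i$;
- the $\mathbf f_{A,i}$ with $A\in\mathcal P_m$.

A point $\mathbf w$ is *blind* for the state if $|\langle\mathbf e,\mathbf w\rangle|\le\eta\|\mathbf w_i\|$ for every $i$ and every unexposed vector $\mathbf e$ of layer $i$. This property is invariant under scaling. A branch $(m',\mathbf j',\mathcal T)$ is *permitted* if $\mathcal T\subseteq\mathcal P_m$ and either $m'<m$, or $m'=m$ and $\mathbf j'\le\mathbf j$.

We claim that the branch selected at a blind point is permitted. By the Cauchy–Schwarz inequality,

$$
-2\eta\omega<\zeta_A<0\qquad\text{for all }A\notin\mathcal P_m.\tag{24}
$$

First suppose $m'=m$ and $\mathbf j'\not\le\mathbf j$. Let $\mathbf j''\in\mathcal D_m$ be the coordinatewise minimum of $\mathbf j'$ and $\mathbf j$. In each layer where $\mathbf j'$ and $\mathbf j''$ differ, both index unexposed vectors. Hence $\ell_{m,\mathbf j'}-\ell_{m,\mathbf j''}\ge(\kappa-2\eta G)\omega>0$.

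Next suppose $m'>m$, and compare $\ell_{m',\mathbf j'}$ with $\ell_{m,\mathbf j}$ term by term. The linear terms differ by at most $2\eta G\omega$. The second terms vanish by (24). In the third and fourth terms, each node of $\mathcal P_m$ contributes at least as much for $m'$ as for $m$. Each other node contributes zero for $m$ and at least $-2\eta\epsilon\omega$ for $m'$. The last term increases by at least $\kappa\omega$, because $\|\mathbf j\|_1<IT$. Thus

$$
\ell_{m',\mathbf j'}-\ell_{m,\mathbf j}\ge(\kappa-2\eta G-4\eta\epsilon N)\omega>0.
$$

Neither kind of piece is therefore minimal. The selected piece has $\mathcal L_{m'}\subseteq\mathcal P_m$, so (24) gives $\mathcal T\subseteq\mathcal P_m$. This proves the claim. By (23), layer $i$ of the gradient of a permitted branch depends only on the point, the exposed vectors, and $\mathbf e_{m,i,j_i}$.

*Step 5: All queries are blind.* For each fitting schedule, fix one valid division into intervals. This assigns a state to each round. A *script* is a fitting schedule together with a permitted branch for every round. There are at most $(2^INT^I4^N)^T$ scripts, whatever the layer sizes.

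Fix the seed and a script. Run the method with the script's masks, and answer each query $\mathbf q$ with $-\frac13$ times the gradient of the script's branch at $\mathbf q/\rho$. By induction, the query of round $t$ depends only on the vectors exposed in round $t$. Indeed, a layer-$i$ answer given in an earlier state $(m,\mathbf j)$ is available only after layer $i$ has been transmitted. After that transmission, either its count has increased or a new interval has begun, so $\mathbf e_{m,i,j_i}$ is exposed.

The last group $A^\circ$ belongs to no $\mathcal P_m$ with $m\le N$. Hence the output of this run does not depend on any $\mathbf f_{A^\circ,i}$.

Given all the other vectors, a vector of layer $i$ is uniform on the unit sphere of a subspace of dimension $d\ge J_i-3T^2$. Its inner product with a fixed vector $\mathbf w_i$ exceeds $\eta\|\mathbf w_i\|$ in absolute value with probability at most $2e^{-d\eta^2/2}$ [24]. Call the draw *good* if, in every script, all queries are blind and $|\langle\mathbf f_{A^\circ,i},\mathbf w^{\rm out}\rangle|\le\eta\|\mathbf w_i^{\rm out}\|$ for all $i$. By a union bound, the draw fails to be good with probability at most

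$$
(2^INT^I4^N)^T\,(T+1)\,3IT^2\cdot2\exp\left(-\frac{\eta^2(\min_iJ_i-3T^2)}{2}\right).
$$

This is at most $0.1$ for layer sizes of the stated polynomial order.

Consider the true run on a good draw, with the states of its realized schedule. If the branches selected before round $t$ are permitted, they extend to a script with that schedule. The true query of round $t$ equals that script's query and is therefore blind. By Step 4, its branch is permitted too. By induction, the whole run follows a script, however the masks were chosen.

Consequently $\zeta_{A^\circ}(\mathbf w^{\rm out}/\rho)<0$, and Step 3 applies. By Fubini's theorem, some fixed choice of the vectors is good with probability at least $0.9$ over the seed. ∎

### E. Proof of Theorem 2

Let $\epsilon^2=\min\{\Psi,\Lambda\}/12$. A single round has $R=G^2\ge\epsilon^2$. Starting from round one, repeatedly cut off the longest interval $B$ with $R(B)\ge\epsilon^2$, and let $N$ be the number of intervals obtained.

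Suppose $N\ge2$. Merge neighboring intervals in pairs, with a final triple if $N$ is odd. By maximality, each merged interval has $R<\epsilon^2$. Then (14) gives $12\epsilon^2\le L\Delta/\lfloor N/2\rfloor+\epsilon^2$, so $N\le3\lfloor N/2\rfloor\le3L\Delta/\epsilon^2$. The bound $N\le3L\Delta/\epsilon^2$ also holds when $N=1$.

The count vectors of an interval $B$ form a chain. They are therefore a count set $\mathcal D$, and $R(\mathcal D)=R(B)$. Lemma 4 now gives (16). Since $\Psi\ge G^2/T$, the threshold $J_0$ can be chosen independently of the schedule. ∎

### F. Proof of Theorem 3

*Part 1.* Let $(N,\mathbf n)$ solve **P1**. Use $N$ windows of length $W=\lfloor T/N\rfloor$ with uniform weights, and output a uniformly chosen iterate. Put

$$
M_i=\left\lceil\frac{W}{1+\lfloor n_i/N\rfloor}\right\rceil.
$$

In each window, send layer $i$ at the positions $M_i,2M_i,\dots$ that are smaller than $W$. There are at most $\lfloor n_i/N\rfloor$ of them, so the total cost is at most $C$. At most $M_i$ rounds share a count, and $1+n_i/N\le3W$. Hence

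$$
R(B_n,y)\le\sum_iG_i^2\left(\frac1{1+\lfloor n_i/N\rfloor}+\frac1W\right)\le5\sum_i\frac{NG_i^2}{N+n_i}.
$$

Theorem 1 gives the claim.

*Part 2.* Let $\epsilon^2=\min\{\Psi^*,\Lambda\}/12$ and $N_0=\lceil L\Delta/\epsilon^2\rceil$. Since $L\Delta/\epsilon^2\ge12$, we have $2N_0\le3L\Delta/\epsilon^2$.

If $N_0>T$, every schedule fits $T$ copies of the count set $\{\mathbf 0\}$. This set has $R=G^2\ge\epsilon^2$, so Lemma 4 applies.

If $N_0\le T$, consider the count set

$$
\mathcal D=\Big\{\mathbf j\in\{0,\dots,T-1\}^I:\ \max_ij_i\le\frac T{N_0},\ \ \sum_iJ_ij_i\le\frac C{N_0}\Big\}.
$$

Take any schedule of cost at most $C$. Close the current interval as soon as its length reaches $T/N_0$ or its cost exceeds $C/N_0$. A count vector involves only the earlier rounds of its interval, so every count vector lies in $\mathcal D$. At most $N_0$ intervals close by length, at most $N_0-1$ close by cost, and at most one remains open. Thus the schedule fits $2N_0$ copies of $\mathcal D$.

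It remains to bound $R(\mathcal D)$. Let $\mu$ be a distribution on $\mathcal D$ with mean $\bar{\mathbf j}$. Then $(N_0,\mathbf n)$ with $\mathbf n=N_0\bar{\mathbf j}$ is feasible for **P1**. By Markov's inequality, $j_i\le2\bar j_i$ with probability at least $1/2$, and this event involves at most $2\bar j_i+1$ values. The Cauchy–Schwarz inequality gives

$$
\sum_j\mu(j_i=j)^2\ge\frac1{4(2\bar j_i+1)}\ge\frac{N_0}{8(N_0+n_i)}.
$$

Therefore

$$
R(\mathcal D)\ge\frac18\left(\Psi^*-\frac{L\Delta}{N_0}\right)\ge\frac{11}{8}\epsilon^2,
$$

and Lemma 4 applies. Finally, $\Psi^*\ge G^2/(T+1)$, so $J_0$ can be chosen independently of $C$ and the layer sizes. ∎
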